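# A Zipf Law for Local & Global Fairness: The Data Needed to Learn the Accuracy–Fairness Frontier in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much data a federated learner needs to reach the optimal trade-off among accuracy, global fairness and local fairness, and how that data must be spread over the clients. We use the information-theoretic disparities of Hamman and Dutta and compete with all mixtures of a class of VC dimension $d$. Suppose that $n$ clients are sampled and the $k$-th largest supplies $m_k$ records, with $m_{n+1}=1$. For every such profile and $d\gtrsim\log n$, the minimax precision is, up to logarithmic factors,
$$\max_{k\le n+1}\ \min\Big\{\frac1{m_k},\ \sqrt{\frac{d}{k\,m_k}}\Big\}.$$
The size of the federation does not appear. The entire frontier can therefore be learned from $\widetilde\Theta(d/\varepsilon^2)$ records, the cost of learning with no fairness constraint. This requires client sample sizes that follow Zipf's law, while equal sizes cost $\widetilde\Theta(d/\varepsilon^3)$. The same data determine the Unique, Redundant and Masked Disparity of every model. The lower bound holds for adaptive, improper learners, on instances where all disparity is Masked.

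## 1 Introduction

*Federated learning* (FL) trains a model on data held by many clients, such as banks or hospitals. The model may be asked to treat demographic groups equally in the pooled population (*global fairness*) or within each client (*local fairness*). Hamman & Dutta (2024) measure the two violations by $I(Z;\hat Y)$ and $I(Z;\hat Y|S)$, where $Z$ is the sensitive attribute, $\hat Y$ the prediction and $S$ the client. They ask for the best accuracy that any FL strategy can reach under budgets on both. Their answer is a convex program, the *Accuracy and Global-Local Fairness Optimality Problem* (AGLFOP).

That program takes every client's distribution as known. An actual strategy has finite samples, and in a large federation most clients supply none. Local disparity is also a nonlinear function of each client's distribution, so its estimation error does not average out over many small clients. What an FL strategy can attain is thus a statistical question. We answer it for every allocation of records to clients.

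Our contributions are as follows.

- **A minimax law for the frontier.** Up to logarithmic factors, precision $\varepsilon$ is attainable if and only if about $d/\varepsilon^2$ clients take part and the $k$-th largest supplies $\min\{1/\varepsilon,\ d/(k\varepsilon^2)\}$ records (Theorem 2 and Corollary 1). The total is $\widetilde\Theta(d/\varepsilon^2)$, however many clients the federation has.
- **Estimation of the decomposition.** The same data estimate all three terms of the partial information decomposition (PID), simultaneously for all mixtures of the class (Theorem 1).
- **Parity gaps and exact fairness.** A Zipf law also governs the average parity gap (Theorem 3). At a local budget of zero, four records per client suffice and three do not. For general budgets, no fixed number suffices (Theorem 4).

**Related Works.** Duan et al. (2025), LoGoFair (Zhang et al., 2025a) and FedFACT (Zhang et al., 2025b) derive optimal classifiers or post-processors under both kinds of constraint. They treat a fixed federation and estimate each local constraint from that client's own data. Xue & Yu (2026) give rates for federated fair classification under differential privacy. Multi-distribution learning controls the worst of $K$ clients with $\widetilde\Theta((d+K)/\varepsilon^2)$ samples (Peng, 2024; Zhang et al., 2024). When records are drawn independently from the pooled population, even testing $I(Z;\hat Y|S)=0$ for one model takes polynomially many samples in $K$ (Canonne et al., 2018; Seyfried et al., 2025). Our guarantees concern the client average and use the fact that federated records arrive grouped by client.

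Averages of nonlinear functions of group means also arise in learning populations of parameters (Tian et al., 2017) and in conditional stochastic optimization. For the latter, Hu et al. (2020) obtain $\widetilde O(d/\varepsilon^3)$ for smooth parametric problems with equal group sizes, and Hu et al. (2021) reduce the cost with multilevel gradients. Those results do not cover mixtures of a VC class or the singularity of entropy at zero. We know of no earlier matching bounds for arbitrary size profiles.

Several of our tools are borrowed. The estimator is antithetic multilevel Monte Carlo (Giles, 2015), which Goda et al. (2020) applied to information gain. Its analysis combines mixed differences (Haji-Ali et al., 2016) with sampling from a mixture (Schapire et al., 1998). The lower bound combines moment matching (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016) with the mechanism behind slow rates in convex aggregation (Tsybakov, 2003). Harmonic allocations appear as an upper-bound technique in Levin's work-investment strategy (Goldreich, 2017). Theorem 4(a,b) adapts to learning the four-sample phenomenon of Canonne et al. (2018).

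## 2 Preliminaries

**Notations.** A *federation* is a finite set of clients, of any size, with weights $\Pr(S=s)$. Client $s$ has a distribution $P_s$ on *records* $(X,Z,Y)$, where $Z,Y\in\{0,1\}$. A classifier $g$ takes values in $[0,1]$ and predicts $\hat Y\sim\mathrm{Bern}(g(X))$. Its error, *Global Disparity* and *Local Disparity* are
$$\mathrm{err}(g)=\Pr(\hat Y\ne Y),\qquad G(g)=I(Z;\hat Y),\qquad L(g)=I(Z;\hat Y|S).$$
All three refer to the whole federation, including clients never sampled.

We write $\mathcal H$ for a class of $\{0,1\}$-valued classifiers of VC dimension at most $d\ge1$, under the usual measurability conditions, and $\mathrm{conv}\,\mathcal H$ for its mixtures. Logarithms are natural and $H_b$ is the binary entropy. The letters $c,C$ denote positive universal constants that may change from line to line.

**Background on Partial Information Decomposition.** The *Unique Disparity* $\mathrm{Uni}(g)$ is the minimum of $I_Q(Z;\hat Y|S)$ over laws $Q$ having the true $(Z,S)$ and $(Z,\hat Y)$ marginals (Bertschinger et al., 2014). The *Redundant Disparity* is $G-\mathrm{Uni}$ and the *Masked Disparity* is $L-\mathrm{Uni}$. All three are nonnegative (Hamman & Dutta, 2024, Proposition 1).

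**Sampling model.** A *profile* $\mathbf m$ is a sequence of integers $m_1\ge\dots\ge m_n\ge1$ with $n\ge2$. We set $m_{n+1}=1$. First, $n$ clients are drawn independently according to their weights. The learner then reads independent records from them. It may choose adaptively which client to read next, provided the $k$-th most-read client supplies at most $m_k$ records. It sees only the records and which draw each came from. It may pool them, compute without limit, and output any classifier.

## 3 Main Results

We first state the AGLFOP relative to a model class.

**Definition 1 (Frontier).** For budgets $(\epsilon_g,\epsilon_l)$, let
$$\mathrm{OPT}=\inf\{\mathrm{err}(g):\ g\in\mathrm{conv}\,\mathcal H,\ G(g)\le\epsilon_g,\ L(g)\le\epsilon_l\}.$$
The budgets are *feasible* if this set is nonempty. A classifier $g$ is *$\varepsilon$-optimal* if $\mathrm{err}(g)\le\mathrm{OPT}+\varepsilon$, $G(g)\le\epsilon_g+\varepsilon$ and $L(g)\le\epsilon_l+\varepsilon$.

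**Definition 2 (Minimax Precision).** Let $\varepsilon^*(\mathbf m,d)$ be the infimum of all $\varepsilon$ with the following property. For every $\mathcal H$ of VC dimension at most $d$, some learner with profile $\mathbf m$ returns an $\varepsilon$-optimal classifier with probability at least $0.9$, for every federation and all feasible budgets.

The quantity that governs it is
$$R(\mathbf m,d)=\max_{1\le k\le n+1}\min\Big\{\frac1{m_k},\sqrt{\frac d{k\,m_k}}\Big\}.$$

### 3.1 Estimating Local Disparity and Its Decomposition

**Theorem 1 (Uniform Estimation).** *Read $m_k$ records from the $k$-th client, without adaptivity. There are estimators of the error and of the Global, Local, Unique, Redundant and Masked Disparity such that, with probability at least $0.9$, all six are accurate to within*
$$C\,R(\mathbf m,d)\log^{3/2}n$$
*simultaneously for all mixtures of $\mathcal H$.*

Let $\varphi(x)=x\log x$. Local Disparity is a signed sum of eight terms $\Phi(f)=\mathbb E\,\varphi(P_Sf)$, where $f$ is a $[0,1]$-valued function of a record and $P_sf$ is its mean at client $s$. Define the Jensen gap
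$$J(x,x')=\tfrac12\varphi(x)+\tfrac12\varphi(x')-\varphi\big(\tfrac{x+x'}2\big).$$
Let $n_m$ count the clients with at least $2m$ records. For such a client $i$, let $U_{i,m}$ and $U'_{i,m}$ be the means of $f$ on its first and second $m$ records. Write $U_{i,1}$ for the value of $f$ on the first record of any client. For a cutoff $M$ fixed in Appendix B, we use
$$\hat\Phi(f)=\frac1n\sum_{i\le n}\varphi(U_{i,1})-\sum_{m=1,2,4,\dots,M/2}\ \frac1{n_m}\sum_{i\le n_m}J(U_{i,m},U'_{i,m}).\tag{1}$$
Each client can compute its own terms. The many small clients give a stable but biased estimate, and the few large ones correct the bias.

The difficulty is uniformity, since mixtures of a VC class can form an infinite-dimensional set. The proof (Appendix B) treats a mixture as a second population, sampled $T$ classifiers at a time. A difference taken in both records and classifiers has size $1/\max\{m,T\}$, while its complexity is about $dT$. The worst scale is $T=m$, which gives the term $\sqrt{d/(km)}$.

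**Remark 1 (Other Fairness Notions).** The proof handles each conditional entropy given $S$ separately. The same upper bound therefore holds for Local Equalized Odds $I(Z;\hat Y|Y,S)$. It also holds for any fixed number of groups, with a constant depending on that number.

### 3.2 Fundamental Limits on Learning the Frontier

Our main result is that no strategy can use any profile substantially better.

**Theorem 2 (Minimax Law).** *For every profile and every $d\ge C\log n$,*
$$\frac{c\,R(\mathbf m,d)}{\log^4n}\ \le\ \varepsilon^*(\mathbf m,d)\ \le\ C\,R(\mathbf m,d)\log^{3/2}n.$$
*The upper bound holds for all $d\ge1$, and one nonadaptive sample serves all budgets at once. The lower bound holds on federations in which every classifier has zero Unique and Redundant Disparity.*

The proof is in Appendix C. In the hard instances, the learner must decide how many extra applicants to accept in each of many regions. The right number depends on how disparity is distributed among that region's clients. Batches of at most $m$ records reveal almost nothing about this, and the larger clients are too few to cover the regions.

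**Corollary 1 (Zipf Law).** *Let $\varepsilon\le1/2$ and consider the condition*
$$m_k\ \ge\ \min\Big\{\frac1\varepsilon,\ \frac d{k\varepsilon^2}\Big\}\qquad\text{for all }k\le n+1.\tag{2}$$

*(a) If (2) holds, then $\varepsilon^*\le C\varepsilon\log^{3/2}n$. If it fails and $d\ge C\log n$, then $\varepsilon^*\ge c\varepsilon/\log^4n$.*

*(b) For $d\ge C\log(1/\varepsilon)$, the total number of records needed for precision $\varepsilon$ is $\widetilde\Theta(d/\varepsilon^2)$. If all clients supply equally many, it is $\widetilde\Theta(d/\varepsilon^3)$. Here $\widetilde\Theta$ hides powers of $\log(d/\varepsilon)$.*

**Canonical Examples.** Take $n\ge d$.

**Example 1 (Equal Clients).** If $m_k=m$ for all $k\le n$, then $R\asymp1/m+\sqrt{d/n}$. Recruiting more than $dm^2$ clients does not reduce $R$.

**Example 2 (A Few Giants).** Give fewer than $dm$ of those clients unlimited data. Then $R$ is still at least $1/m$.

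**Example 3 (Zipf Clients).** If $m_k=\lceil n/k\rceil$, there are $O(n\log n)$ records and $R\le\sqrt{d/n}$. Up to logarithms, this is the rate of unconstrained learning from the same number of records.

### 3.3 Parity Gaps and Exact Local Fairness

Zipf's law is not peculiar to mutual information. Let $\alpha_s=\Pr(Z=0|S=s)$, and let $SP_s$ be the difference between the two groups' acceptance rates at client $s$. Define
$$L_1(g)=\mathbb E\big[2\alpha_S(1-\alpha_S)|SP_S|\big]=2\,\mathbb E|\mathrm{Cov}(Z,\hat Y|S)|,\qquad G_1(g)=2|\mathrm{Cov}(Z,\hat Y)|.$$
Let $\varepsilon_1^*$ be the minimax precision with $(G_1,L_1)$ in place of $(G,L)$, and with the deterministic benchmark $\mathcal H$ in place of $\mathrm{conv}\,\mathcal H$.

**Theorem 3 (Parity Gap).** *For every profile and $d\ge2$,*
$$\frac{c\,R_1}{\log n}\le\varepsilon_1^*\le C\,R_1\log^{3/2}n,\qquad R_1(\mathbf m,d)=\max_{k\le n+1}\min\Big\{\frac1{\sqrt{m_k}},\sqrt{\frac d{k\,m_k}}\Big\}.$$

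Finally, we return to Definition 1 and let $n$ grow with a fixed number of records per client. Exact local fairness turns out to be easier than the rest of the frontier.

**Theorem 4 (Four Records per Client).** *Let $m_1=\dots=m_n=m$.*

*(a) If $m\ge4$, precision $C(d/n)^{1/4}\log^{5/4}n$ is attainable at all feasible budgets with $\epsilon_l=0$.*

*(b) If $m\le3$, the precision at budgets $(0,0)$ is at least $c$ for every $n$.*

*(c) For every $m$, there is $c_m>0$ such that $\varepsilon^*\ge c_m$ for every $n$.*

Both theorems are proved in Appendix D.

## 4 Discussion

Adding Local Disparity to a learning problem costs only logarithmic factors in total data. It does constrain how the data are collected. Accuracy and Global Disparity can be learned from one record per client, whereas Masked Disparity needs clients at every size up to about $1/\varepsilon$. Capping all clients at a common sample size loses a factor of about $1/\varepsilon$.

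The results have limits. They are statistical, and we do not give an efficient algorithm for optimizing over (1). Sample sizes must be set by the learner, or be independent of the clients' distributions. Local Disparity is an average, so it does not protect the worst client. The bounds are separated by logarithmic factors, and the lower bound of Theorem 2 assumes $d\ge C\log n$.

## References

- N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, N. Ay. Quantifying unique information. *Entropy*, 2014.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.
- R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
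- Y. Duan, G. Xu, Y. Shi, M. Lemmon. The cost of local and global fairness in federated learning. arXiv:2503.22762, 2025.
- M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.
- T. Goda, T. Hironaka, T. Iwamoto. Multilevel Monte Carlo estimation of expected information gains. *Stoch. Anal. Appl.*, 2020.
- O. Goldreich. *Introduction to Property Testing*. Cambridge, 2017.
- A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 2016.
- F. Hamman, S. Dutta. Demystifying local & global fairness trade-offs in federated learning using partial information decomposition. *ICLR*, 2024.
- Y. Hu, X. Chen, N. He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM J. Optim.*, 2020.
- Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
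- B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.
- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.
- J. Seyfried, S. Sen, M. Tomamichel. Testing (conditional) mutual information. *COLT*, 2025.
- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- G. Xue, Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392, 2026.
- L. Zhang et al. LoGoFair: Post-processing for local and global fairness in federated learning. arXiv:2503.17231, 2025a.
- L. Zhang et al. FedFACT: A provable framework for controllable group-fairness calibration in federated learning. *NeurIPS*, 2025b.
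- Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. *COLT*, 2024.

## A Relevant Background

We use the following classical facts. See Blumer et al. (1989) for F1, and DeVore & Lorentz (1993) for F2–F4.

- **F1.** The class $\mathcal H$ induces at most $(k+1)^d$ labelings of $k$ points. With probability $0.99$ over $k$ i.i.d. points, any two members that agree on them disagree on a set of probability at most $Cd\log(k+1)/k$.
- **F2 (Duality, from Chebyshev alternation).** Suppose a continuous $r$ on a compact interval has uniform distance $E>0$ from the polynomials of degree at most $\ell$. Then there are finitely supported probability measures $\nu_\pm$ on the interval with equal moments up to order $\ell$ and $\int r\,d\nu_+-\int r\,d\nu_-=2E$.
- **F3 (Markov).** A polynomial $P$ of degree at most $\ell$ satisfies $\max_{[0,1]}|P'|\le2\ell^2\max_{[0,1]}|P|$.
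- **F4 (Bernstein).** For $r(u)=|u|$ on $[-1,1]$, the distance in F2 is at least $c/\ell$.

We also use the bounds $H_b(\tau)\le2\sqrt\tau$, $H_b(\tau)\le\tau\log(e/\tau)$, and $H_b(\tau)\le\beta\tau+e^{-\beta}$ for $\beta\ge0$.

**Lemma 1.** *If binary $\hat Y,\hat Y'$ differ with probability $\tau$, then $|I(Z;\hat Y|S)-I(Z;\hat Y'|S)|\le H_b(\tau)$. The same holds without $S$.*

*Proof.* Each prediction is a function of the other and of $\hat Y\oplus\hat Y'$, whose entropy is $H_b(\tau)$. Apply the chain rule. ∎

The predictions of classifiers $g,g'$ can be coupled so that $\tau=\mathbb E|g(X)-g'(X)|$.

## B Proofs for Section 3.1

**Lemma 2.** *Let $U,U'$ be the means of the two halves of $2m$ i.i.d. $[0,1]$-valued variables with mean $\theta$. Then*
$$0\le\mathbb E\varphi(U)-\varphi(\theta)\le1/m,\qquad \mathbb E\,e^{mJ(U,U')/2}\le3.$$

*Proof.* Assume $\theta>0$ and let $B_\theta(x)=x\log(x/\theta)-x+\theta$. This differs from $\varphi$ by an affine function, and $0\le B_\theta(x)\le(x-\theta)^2/\theta$. The first claim follows from $\mathrm{Var}\,U\le\theta/m$.

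The multiplicative Chernoff bound gives $\Pr(mB_\theta(U)\ge t)\le2e^{-t}$. Integrating gives $\mathbb Ee^{mB_\theta(U)/2}\le3$. Since $0\le J(U,U')\le\frac12B_\theta(U)+\frac12B_\theta(U')$, convexity of the exponential finishes the proof. ∎

Write $\hat{\mathbb E}$ for the average over $k$ i.i.d. copies of a variable $\omega$.

**Lemma 3.** *Let $W_\vartheta(\omega)$ be bounded functions indexed by a finite set $\Theta$. Let $b>0$ and $\log(2|\Theta|/\delta)\le A\le4k$. With probability $1-\delta$, every distribution $\nu$ on $\Theta$ with $\mathbb E_\nu\mathbb E_\omega e^{|W_\vartheta|/b}\le3$ satisfies*
$$\big|\mathbb E_\nu(\hat{\mathbb E}-\mathbb E_\omega)W_\vartheta\big|\le6b\sqrt{A/k}.$$

*Proof.* Put $\lambda=\sqrt{A/k}/(4b)\le1/(2b)$. For each $W=W_\vartheta$,
$$\log\mathbb Ee^{\pm\lambda(W-\mathbb EW)}\le\tfrac{\lambda^2}2\mathbb E\big[W^2e^{\lambda|W|}\big]\le2\lambda^2b^2\,\mathbb Ee^{|W|/b}.$$
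By Chernoff's method and a union bound, with probability $1-\delta$, all $\vartheta$ satisfy
$$|(\hat{\mathbb E}-\mathbb E)W_\vartheta|\le2\lambda b^2\,\mathbb Ee^{|W_\vartheta|/b}+A/(\lambda k).$$
Now average over $\nu$. ∎

Let $\mathcal F$ be a finite family of $[0,1]$-valued functions of a record, and let $\omega$ be one client's batch. Let $\Delta(f)$ be a summand of (1): either $J(U_{i,m},U'_{i,m})$, or $\varphi(U_{i,1})$, in which case we take $m=1$. It has two properties.

- **(P1)** For fixed $f$, $\mathbb E_\omega e^{m|\Delta(f)|/2}\le3$. This follows from Lemma 2 conditionally on the client, or from $|\varphi|\le1$.
- **(P2)** For fixed $\omega$, $\Delta(f)=\sum_jc_j\varphi(A_jf)$, where $\sum_j|c_j|\le2$ and each $A_jf$ is an average of values of $f$.

**Lemma 4 (One Level).** *Let $D\ge\log(8|\mathcal F|/\delta)$ and $k\ge Dm$. With probability $1-\delta$,*
$$\sup_{f\in\mathrm{conv}\,\mathcal F}|(\hat{\mathbb E}-\mathbb E)\Delta(f)|\le C\sqrt{D/(km)}.$$

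*Proof.* Let $T$ range over powers of two. For $\vartheta\in\mathcal F^{2T}$, let $a,a'$ be the averages of its two halves, and set
$$W^T_\vartheta=\tfrac12\Delta(a)+\tfrac12\Delta(a')-\Delta\big(\tfrac{a+a'}2\big).$$

Write $f$ as the mean of a distribution $\rho$ on $\mathcal F$, and let $\bar f_T$ be the average of $T$ independent draws from $\rho$. For $\vartheta\sim\rho^{\otimes2T}$, we have $\mathbb E_\rho W^T_\vartheta=\mathbb E_\rho\Delta(\bar f_T)-\mathbb E_\rho\Delta(\bar f_{2T})$. Let $T_*$ be the power of two in $[k/D,2k/D)$. For every $\omega$, telescoping gives
$$\Delta(f)=\mathbb E_\rho\Delta(\bar f_1)-\sum_{T<T_*}\mathbb E_\rho W^T_\vartheta+\mathrm{rem},\qquad|\mathrm{rem}|\le2/T_*.\tag{3}$$
The remainder bound follows from (P2) and the first claim of Lemma 2, applied to the draws from $\rho$.

We bound $W^T$ in two ways. For fixed $\vartheta$, (P1) and convexity give $\mathbb E_\omega e^{m|W^T_\vartheta|/4}\le3$. For fixed $\omega$, (P2) gives $W^T_\vartheta=\sum_jc_jJ(A_ja,A_ja')$, so Lemma 2 gives $\mathbb E_\rho e^{T|W^T_\vartheta|/4}\le3$.

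Hence Lemma 3 applies to all $\rho^{\otimes2T}$ at once, with $b=4/\max\{m,T\}$. Take $A=2TD\le2k$ and failure probability $\delta/(4T)$. The sum in (3) then contributes at most
$$C\sum_T\frac{\sqrt{TD/k}}{\max\{m,T\}}\le C\sqrt{\frac D{km}},$$
because the terms decay geometrically on both sides of $T=m$.

For the first term of (3), use Lemma 3 with $b=2/m$, $A=D$ and failure probability $\delta/2$. The remainder contributes at most $4D/k\le4\sqrt{D/(km)}$. ∎

**Proposition 1.** *Let $n\ge D\ge\log(800n|\mathcal F|)$. Let $M$ be the least power of two with $n_M<DM$. With probability $0.98$,*
$$\sup_{f\in\mathrm{conv}\,\mathcal F}|\hat\Phi(f)-\Phi(f)|\le C\,R(\mathbf m,D)\log n.$$

*Proof.* The expectations in (1) telescope to $\mathbb E\varphi(U)$, where $U$ is the mean of $f$ on $M$ records of one client. By Lemma 2, the bias is at most $1/M$.

Every level $m<M$ has $n_m\ge Dm$, so (1) contains at most $2+\log_2n$ averages. Apply Lemma 4 to each, with $\delta=1/(100n)$. The total error is at most
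$$C\sqrt{D/n}+C\sum_{m<M}\sqrt{D/(m\,n_m)}+1/M.\tag{4}$$

The index $k=n_m+1$ has $m_k<2m$. Therefore
$$R(\mathbf m,D)\ge\min\Big\{\frac1{2m},\sqrt{\frac D{2m(n_m+1)}}\Big\}.$$
For $m<M$ this is at least $\frac12\sqrt{D/(mn_m)}$. For $m=M$ it is at least $1/(2M)$. The index $k=n+1$ gives $R(\mathbf m,D)\ge\sqrt{D/(n+1)}$. So every term of (4) is at most $CR(\mathbf m,D)$. ∎

**Proof of Theorem 1.** Put $D=Cd\log n$ with $C$ large. We may assume $n\ge2D$, since otherwise the claimed bound exceeds 1.

*Reduction to a finite class.* Take the first record of each even-numbered client. These records are i.i.d. from the pooled population. Let $\mathcal H'$ contain one member of $\mathcal H$ for each labeling of them. By F1, $|\mathcal H'|\le(n+1)^d$.

Replacing each component of a mixture $g$ by its representative gives $g'\in\mathrm{conv}\,\mathcal H'$ with $\mathbb E|g-g'|\le D/n$, again by F1. By Lemma 1, this changes $G$ and $L$ by at most $2\sqrt{D/n}$. It changes the error and each entry of the $(Z,\hat Y)$ table by at most $D/n$.

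We estimate the quantities for $g'$ from the odd-numbered clients, which are independent of $\mathcal H'$. Their profile $\mathbf m'$ satisfies
$$R(\mathbf m',D)\le\sqrt2\,R(\mathbf m,D)\le C\,R(\mathbf m,d)\sqrt{\log n}.$$
So it suffices to prove accuracy $CR(\mathbf m',D)\log n$.

*Error and Global Disparity.* Use the first records. By Hoeffding's inequality and a union bound, with probability $0.99$ the empirical error and $(Z,\hat Y)$ table are accurate to $C\sqrt{D/n}$ on $\mathcal H'$. By linearity this extends to mixtures. Since $|\varphi(x)-\varphi(x')|\le|x-x'|\log(e/|x-x'|)$, the plug-in estimate of $G$ is accurate to $C\sqrt{D/n}\log n$.

*Local Disparity.* Put $g_1=g'$ and $g_0=1-g'$. Then
$$L(g')=\sum_{z,y}\Phi(\mathbf 1_{Z=z}\,g_y)-\sum_z\Phi(\mathbf 1_{Z=z})-\sum_y\Phi(g_y).$$
All these functions lie in the convex hull of one family of size at most $8|\mathcal H'|$. Apply Proposition 1.

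*Unique Disparity.* Let $P$ be the $(Z,\hat Y)$ table of $g$. Let $Q$ range over laws of $(Z,S,\hat Y)$ with the true $(Z,S)$ marginal, and define
$$V(P)=\min_Q\big\{I_Q(Z;\hat Y|S)+\|Q_{Z\hat Y}-P\|_1\log n\big\}.$$
Clearly $V(P)\le\mathrm{Uni}(g)$. Given $Q$, we can restore the table $P$ by flipping $\hat Y$, depending on $Z$, with total probability $\frac12\|Q_{Z\hat Y}-P\|_1$. Lemma 1 and the bound on $H_b$ with $\beta=2\log n$ give $\mathrm{Uni}(g)\le V(P)+n^{-2}$.

Mutual information is convex in the channel. With $\pi_s=P_s(Z=1)$, the minimax theorem therefore gives
$$V(P)=\max_{\|\lambda\|_\infty\le\log n}\big\{\langle\lambda,P\rangle-\mathbb E\,\psi_\lambda(\pi_S)\big\}.\tag{5}$$
Here $\lambda$ is a $2\times2$ array, and $\psi_\lambda(\pi)$ is the maximum of $\mathbb E\lambda(Z,\hat Y)-I(Z;\hat Y)$ over channels with input $Z\sim\mathrm{Bern}(\pi)$.

The function $\psi_\lambda$ is convex in $\pi$, being a maximum of convex functions. The function $\psi_\lambda+H_b$ is concave, since it maximizes the concave function $\mathbb E\lambda+H(Z|\hat Y)$ over joint laws with marginal $\pi$. So every Jensen gap of $\psi_\lambda$ lies between zero and the corresponding gap of $-H_b(x)=\varphi(x)+\varphi(1-x)$.

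Now use (1) with $\psi_\lambda$ in place of $\varphi$ and $f=\mathbf 1_{Z=1}$. By Lemma 2, its bias is at most $2/M$. Restrict $\lambda$ to a grid of spacing $1/n$, which changes (5) by $O(1/n)$. Apply Lemma 3 to point masses on the grid, with $A=D$. Take $b=4/m$ at level $m$ and $b=\log n$ for the first term.

With probability $0.98$, the resulting error is at most $C\log n\sqrt{D/n}$ plus a constant times (4). Substituting these estimates and the empirical table into (5) estimates $\mathrm{Uni}(g)$ to the required accuracy. The Redundant and Masked Disparities follow by subtraction. The failure probabilities sum to less than $0.1$. ∎

## C Proofs for Section 3.2

**Upper bound in Theorem 2.** Let $\varepsilon_0$ be the bound in Theorem 1. Minimize the estimated error over $\mathrm{conv}\,\mathcal H'$, subject to $\hat G\le\epsilon_g+\varepsilon_0$ and $\hat L\le\epsilon_l+\varepsilon_0$. The representative of every feasible mixture satisfies these constraints. Hence the minimizer is $2\varepsilon_0$-optimal. ∎

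### C.1 Hidden signs

Consider federations made of $2B$ equally weighted *blocks*, arranged in $B$ pairs. Each client belongs to one block, and $X$ reveals the block. For $\sigma\in\{\pm1\}^B$, the two blocks of pair $j$ have signs $\sigma_j$ and $-\sigma_j$. In a block of sign $\pm$, a client's *type* has a finitely supported law $\Pi_\pm$. The block and the type determine the law of its records.

**Lemma 5.** *Let $0<\eta\le1/4$, $\mu\ge0$ and $\kappa>0$, and assume the following.*

1. *The ratio $\Pi_+/\Pi_-$ lies between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$.*
2. *Within a block, the laws of a client's first $m$ records under the two signs differ by at most $1/(100n)$ in $\ell_1$.*
3. *$6400\,\eta^2k\le B$.*
4. *Some benchmark classifier $g_\sigma$ minimizes $L+\mu\,\mathrm{err}$ in every block, among all classifiers. It has $G(g_\sigma)=0$, and $L(g_\sigma)$ does not depend on $\sigma$.*
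5. *Every classifier determines a guess of each block's sign. A wrong guess puts $L+\mu\,\mathrm{err}$ in that block at least $\kappa$ above its minimum.*

*Then a learner that reads more than $m$ records from at most $k$ clients has precision at least $\kappa/(8+8\mu)$. The same holds for $(G_1,L_1)$.*

*Proof.* Give the learner the first $m$ records of all $n$ clients. Whenever it asks a client for more, *open* that client by revealing its type. The learner can then simulate further records itself.

Let $\mathbb P_\sigma$ be the law of the transcript, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. For one client's first $m$ records, the likelihood ratio between $\sigma$ and $\sigma^j$ lies in $[3/5,5/3]$. Their KL divergence is therefore at most their $\ell_1$ distance. By assumption 2, the first stage contributes at most $0.01$ in total.

Clients are independent given $\sigma$. So the conditional law of an opened type depends only on that client's first records. It is unchanged by the flip unless the client is in pair $j$. In that case, Bayes' rule bounds the likelihood ratio and its inverse by $(\frac{1+\eta}{1-\eta})^2\le1+8\eta$. Opening the client thus contributes at most $64\eta^2$.

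Let $N_j$ count the opened clients in pair $j$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le0.01+64\eta^2\,\mathbb E_\sigma N_j.$$
Since $\sum_jN_j\le k$, the average over $j$ is at most $0.02$. By Pinsker's inequality, the average total variation distance is at most $0.1$.

Guess $\sigma_j$ from the first block of pair $j$. For uniform $\sigma$, the expected fraction of wrong guesses is at least $(1-0.1)/2=0.45$. Hence for some $\sigma$, with probability at least $1/4$, at least $B/4$ guesses are wrong. On that event, the output $g$ satisfies
$$L(g)+\mu\,\mathrm{err}(g)\ge L(g_\sigma)+\mu\,\mathrm{err}(g_\sigma)+\kappa/8.$$
Take the budgets $(0,L(g_\sigma))$, which do not reveal $\sigma$. The classifier $g_\sigma$ is feasible, so an $\varepsilon$-optimal $g$ has excess at most $(1+\mu)\varepsilon$. ∎

### C.2 Lower bound in Theorem 2

Let $k$ attain the maximum in $R$, and put $m=m_k$. Fewer than $k$ clients supply more than $m$ records. Since $1/m\ge R\ge(n+1)^{-1/2}$, we have $m\le\sqrt{n+1}$. With $C$ large, set
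$$\ell=\lceil C\log n\rceil,\qquad t=\ell^{-3},\qquad p=\frac1{8m},\qquad y_0=pt.$$

**Step 1: One client.** A type is a pair $(u,z_0)\in[0,1]\times\{0,1\}$. Put $a=pu$. The attribute $Z$ is uniform. A record with $Z=z_0$ is *special* with probability $a$, and all other records are *ordinary*. Special records have $Y=1$. Ordinary records have an independent label $Y\sim\mathrm{Bern}(q)$, with $q$ chosen below.

The feature $X$ gives the block and says whether the record is special. The bit $z_0$ will be uniform and independent of $u$. Thus $X$ is independent of $Z$ in the pooled population. Every classifier has $G=0$, and all its disparity is Masked.

Suppose special records are accepted with probability $x$ and ordinary ones with probability $y$. Put $v=(1-a)y+ax$ and $w=(v+y)/2$. The client's disparity is
$$H_b(w)-\tfrac12H_b(v)-\tfrac12H_b(y).$$
For $0<y<1$, its derivative in $x$ is
$$\frac a2\Big[\log\frac vw+\log\frac{1-w}{1-v}\Big]\le\frac a2\log4\le a,$$
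using $v\le2w$ and $1-v\ge(1-a)(1-y)$. The error has derivative $-a/2$ in $x$. So for $\mu\ge2$, replacing $x$ by 1 never increases $L+\mu\,\mathrm{err}$. The cases $y\in\{0,1\}$ follow by continuity.

Let $F_u(y)$ be the disparity at $x=1$. It is convex and nonnegative, and $F_u(1)=0$. It is therefore nonincreasing. Differentiation gives
$$F_u'(y)=\frac{1-a}2\log\Big(1+\frac a{(1-a)y}\Big)-\Big(1-\frac a2\Big)\log\Big(1+\frac a{(2-a)y}\Big),$$
$$F_u''(y)=\frac1{2y}+\frac{1-a}{2\big(y+\frac a{1-a}\big)}-\frac{1-a/2}{y+\frac a{2-a}}.$$
In particular,
$$0\le F_u''(y)\le\frac1y,\qquad F_1''(y)\ge\frac1{2y}-\frac2p.\tag{6}$$

**Step 2: Two populations with matching moments.** Let $r(u)=-F_u'(y_0)$, and note that $a/y_0=u/t$. Then $r(0)=0$ and $0\le r\le\log(1+\ell^3)$. Since $a\le1/8$,
$$r(100t)\ge\tfrac{15}{16}\log51-\tfrac12\log116>1.$$
A polynomial of degree at most $\ell$ within $1/4$ of $r$ would rise by more than $1/2$ on $[0,100t]$. By F3, it can rise by at most $200(\log(1+\ell^3)+1)/\ell$, which is less than $1/2$ for large $\ell$. So no such polynomial exists.

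By F2, there are $\nu_\pm$ with equal moments up to order $\ell$ and $\int r\,d(\nu_+-\nu_-)\ge1/2$. Mixing them with each other, we make this difference exactly $1/2$. In a block of sign $\pm$, draw $u$ from
$$\tfrac12\delta_1+\tfrac{1\pm\eta}4\nu_++\tfrac{1\mp\eta}4\nu_-.$$
This gives assumption 1. The mean $\bar u$ of $u$ is the same for both signs, and the mean of $r(u)$ is $\bar r\pm\eta/8$ for a fixed $\bar r$.

For assumption 2, condition on $z_0$ and the $m$ values of $Z$. The law of the special indicators is a vector-valued polynomial in $u$. Its coefficient of $u^j$ has $\ell_1$ norm at most $\binom mj(2p)^j\le4^{-j}$. The terms with $j\le\ell$ cancel between the two signs, and the labels add no information. So the $\ell_1$ distance is at most $4^{-\ell}\le1/(100n)$.

**Step 3: The best decision depends on the sign.** Put $\mu=2\log(1+\ell^3)$. Since $0\le\bar r\le\mu/2$, we can choose $q\in[0,1/2]$ with
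$$\mu(1-p\bar u/2)(1-2q)=\bar r.$$
At $x=1$, the value of $L+\mu\,\mathrm{err}$ in a block of sign $\pm$ is then the convex function
$$\Lambda_\pm(y)=\mathbb E_\pm F_u(y)+\bar ry+\text{const},\qquad \Lambda_\pm'(y_0)=\mp\eta/8.$$
By (6), the atom at $u=1$, and $t\le1/16$,
$$\frac1{16y_0}\le\Lambda_\pm''\le\frac2{y_0}\quad\text{on }[y_0/2,\,2y_0].$$

The lower bound shows that $\Lambda_\pm$ has a global minimizer $y_\pm$ with $|y_\pm-y_0|\le2\eta y_0$. The upper bound, applied at $y_0\pm\eta y_0/16$, shows that
$$\Lambda_\pm(y_0)-\Lambda_\pm(y_\pm)\ge\kappa:=\eta^2y_0/256.$$
Guess the sign $+$ exactly when $y>y_0$. By convexity, a wrong guess has $\Lambda_\pm(y)\ge\Lambda_\pm(y_0)$. With Step 1, this gives assumption 5.

Let $g_\sigma$ use $(x,y)=(1,y_\pm)$ in blocks of sign $\pm$. Half of the blocks have each sign, so $L(g_\sigma)$ does not depend on $\sigma$. For assumption 4, it remains to place every $g_\sigma$ in the convex hull of a small class.

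**Step 4: A small class with many blocks.** With $C_1$ a large constant, put
$$m'=\frac1{2y_0}=4m\ell^3,\qquad d'=\Big\lfloor\frac d{C_1\log n}\Big\rfloor\ge1.$$
Let $T\ge1$ be the least power of two with $T^2\ge800k/(d'm')$, and set $\eta=1/(4\sqrt T)$. Index the blocks by $(i_1,i_2,i_3)\in[d']\times[m']\times[T]$. Then $B=d'm'T/2$, and assumption 3 holds.

A member of $\mathcal H$ accepts all special records. For each $i_1$, it chooses one $i_2$ and one vector $\zeta$ that is a row of a fixed $T\times T$ Hadamard matrix or the negative of a row. It accepts the ordinary records of block $(i_1,i_2,i_3)$ exactly when $i_2$ is the chosen index and $\zeta_{i_3}=1$.

Thus $|\mathcal H|=(2m'T)^{d'}$. Both $m'$ and $T$ are bounded by a fixed polynomial in $n$, whatever $C_1$ is. For large $C_1$, we get $|\mathcal H|\le2^d$, so the VC dimension is at most $d$.

Fix $(i_1,i_2)$. The acceptance probabilities of $g_\sigma$ on ordinary records in these $T$ blocks have the form $y_0(1+\xi_{i_3})$, with $\|\xi\|_2\le2\eta\sqrt T\le1$. The coefficients of $\xi$ in the basis of Hadamard rows have $\ell_2$ norm $\|\xi\|_2/\sqrt T$, and hence $\ell_1$ norm at most 1. So $\xi$ is the mean of a random signed row.

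For each $i_1$, choose $i_2$ uniformly and then draw that signed row. Each block's ordinary records are accepted with probability $(1+\xi_{i_3})/(2m')=y_0(1+\xi_{i_3})$. Hence $g_\sigma\in\mathrm{conv}\,\mathcal H$.

**Step 5: Conclusion.** By the choice of $T$,
$$\kappa=\frac1{8192\,Tm'}\ge c\min\Big\{\frac1{m'},\sqrt{\frac{d'}{km'}}\Big\}\ge\frac{cR}{\ell^3}.$$
Since $1+\mu\le C\ell$, Lemma 5 gives $\varepsilon^*\ge cR/\log^4n$. ∎

**Proof of Corollary 1.** Condition (2) is equivalent to $R\le\varepsilon$, which gives (a).

For (b), take $n=\lceil d/\varepsilon^2\rceil$ and round up the right side of (2). This profile has $O(d\varepsilon^{-2}\log(1/\varepsilon))$ records. The equal profile with $m=\lceil1/\varepsilon\rceil$ also satisfies (2). Rescaling $\varepsilon$ by a power of $\log(d/\varepsilon)$ gives both upper bounds.

For the lower bounds, we may assume $n\le d/\varepsilon^3$, so that Theorem 2 applies. The index $k=n+1$ forces $n=\widetilde\Omega(d/\varepsilon^2)$. For an equal profile, the index $k=1$ also forces $m=\widetilde\Omega(1/\varepsilon)$. ∎

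## D Proofs for Section 3.3

**Proof of Theorem 3.** *Upper bound.* Both $G_1$ and $L_1$ are 2-Lipschitz in $\mathbb E|g-g'|$. We therefore pass to $\mathcal H'$ and the odd-numbered clients, and estimate the error and $G_1$ from first records, as in Theorem 1.

Pair up each client's records. The statistic $(Z-Z')(h(X)-h(X'))$ lies in $[-1,1]$ and has conditional mean $2\,\mathrm{Cov}(Z,h(X)|S)$. Use (1) on these statistics, with $|\cdot|$ in place of $\varphi$. Level $m$ now uses the $n_m$ clients with at least $4m$ records. Stop at the first level $M$ with $n_M<D$. The first term uses the clients with at least two records. If there are fewer than $D$ of those, the claimed bound is trivial.

For means $U,U'$ of $m$ such statistics with mean $\theta$, the Jensen gap of $|\cdot|$ is at most $\frac12|U-\theta|+\frac12|U'-\theta|$. Hoeffding's lemma gives $\mathbb Ee^{\sqrt m|U-\theta|/2}\le2e^{1/8}<3$. So Lemma 3, with $b=2/\sqrt m$ and $A=D$, bounds the error at level $m$ by $C\sqrt{D/(mn_m)}$. The first term is handled in the same way, and the bias is at most $1/\sqrt M$.

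As in Proposition 1, the first client too small for a given term shows that the term is at most $CR_1(\mathbf m,D)$. We may also cap $M$ at the least power of two exceeding $n$, because $R_1\ge(n+1)^{-1/2}$. This leaves $O(\log n)$ terms. Constrained empirical minimization over $\mathcal H'$ completes the proof.

*Lower bound.* Let $k$ attain $R_1$. Set $m=m_k$, $p=1/(4\sqrt m)$, $\ell=\lceil C\log n\rceil$ and $B=\lfloor d/2\rfloor$. A client of type $u\in[-1,1]$ has uniform $Z$ and a feature bit equal to $Z$ with probability $(1+pu)/2$. The label is that bit. In each block, a member of $\mathcal H$ predicts either the bit or 0. Thus $|\mathcal H|\le2^d$.

By F2 and F4, there are $\nu_\pm$ with equal moments up to order $\ell$ and $\int|u|\,d\nu_\pm=\bar u\pm\beta$, where $\beta\ge c/\ell$. Symmetrizing them about zero makes $G_1=0$ for all classifiers. Put
$$\eta=\min\Big\{\frac14,\sqrt{\frac B{6400k}}\Big\},\qquad\Pi_\pm=\tfrac{1\pm\eta}2\nu_++\tfrac{1\mp\eta}2\nu_-.$$
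Assumptions 1 and 3 of Lemma 5 hold.

Relative to $u=0$, the density of $m$ records is $\prod_i(1+pu\zeta_i)$, with independent uniform signs $\zeta_i$. By orthogonality and Cauchy–Schwarz, the two mixtures differ in $\ell_1$ by at most
$$2\Big(\sum_{j>\ell}\binom mjp^{2j}\Big)^{1/2}\le4^{-\ell}.$$
This gives assumption 2.

In a given block, let $x=g(1)-g(0)$, and take $\mu=p\bar u\le1$. The error is $(1-x)/2$, so
$$L_1+\mu\,\mathrm{err}=\tfrac p2\big[(\bar u\pm\eta\beta)|x|-\bar ux\big]+\text{const}.$$
This is minimized at $x=0$ for sign $+$ and at $x=1$ for sign $-$. Both choices are available in $\mathcal H$, which gives assumption 4. Guessing $-$ when $x\ge1/2$ gives assumption 5 with $\kappa=p\eta\beta/4\ge cR_1/\log n$. ∎

**Proof of Theorem 4.** (a) Let $c_s(g)=\mathrm{Cov}(Z,g(X)|S=s)$. From four records of one client, form
$$\tfrac14(Z_1-Z_2)\big(g(X_1)-g(X_2)\big)(Z_3-Z_4)\big(\tilde g(X_3)-\tilde g(X_4)\big).$$
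This statistic is bilinear in $(g,\tilde g)$ and has mean $\mathbb E\,c_S(g)c_S(\tilde g)$. Hoeffding's inequality on $\mathcal H'\times\mathcal H'$ therefore estimates $\mathbb E\,c_S(g)^2$ to within $\tau=C\sqrt{D/n}$, uniformly on $\mathrm{conv}\,\mathcal H'$.

The representative $g'$ of a locally fair mixture has $\mathbb E\,c_S(g')^2\le D/n\le\tau$. In the learner of Appendix C, replace the local constraint by the requirement that this estimate be at most $2\tau$. The output then satisfies $\mathbb E|c_S(g)|\le\sqrt{3\tau}$.

Client $s$ can be made exactly fair by changing decisions in its smaller group, on a mass of $\min\{\alpha_s,1-\alpha_s\}|SP_s|\le2|c_s(g)|$. Lemma 1 now gives $L(g)\le C\sqrt\tau\log n$.

(b) Code $Z$ and $X=Y$ by $\pm1$. Let $\mathcal H$ consist of the identity and a constant. A client has the law
$$P(z,x)=\tfrac14(1+\alpha z+\beta x+\gamma zx),$$
under which $Z$ and $X$ are independent exactly when $\gamma=\alpha\beta$.

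Set $(\alpha,\beta,\gamma)=(A\xi,B\zeta,\Gamma\xi\zeta)$, with independent uniform signs $\xi,\zeta$. In the first federation, $(A,B,\Gamma)$ is uniform on
$$\{(0,0,0),\ (\tfrac12,0,0),\ (0,\tfrac12,0),\ (\tfrac12,\tfrac12,\tfrac14)\}.$$
In the second, it is uniform on $\{(0,0,\frac18),(\frac12,\frac12,\frac18)\}$.

In both federations, the only nonzero moments of degrees one to three are $\mathbb E\alpha^2=\mathbb E\beta^2=1/8$ and $\mathbb E\gamma^2=\mathbb E\alpha\beta\gamma=1/64$. So batches of three records have the same law, and every classifier has the same error in both.

In the first federation, the identity has $\mathrm{err}=G=L=0$. In the second, $|\gamma-\alpha\beta|=1/8$ at every client, so the identity has $L\ge1/128$ by Pinsker's inequality. A successful learner's output is $\varepsilon$-optimal for both with probability at least $0.8$. It then has error at most $\varepsilon$, and Local Disparity at most $\varepsilon$ in the second federation. For $\varepsilon\le1/2$, Lemma 1 gives $\varepsilon+H_b(\varepsilon)\ge1/128$.

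(c) Use the construction of Appendix C.2 with $d'=T=1$ and a sufficiently large $\ell\ge m$ that does not depend on $n$. The class has VC dimension 1. Batches of $m$ records have identical laws under the two signs, and no client is opened. Lemma 5 with $k=0$ gives a positive bound depending only on $m$. ∎
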